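# Predictive Variance of the Cost-to-Go in Risk-Constrained LQR: Convergence Below the $H_\infty$ Limit and Chaotic Examples Just Above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk-constrained Linear Quadratic Regulator (LQR) of Tsiamis et al. limits the predictive variance of the next state penalty, and is stable for every value of its multiplier $\mu$. We ask whether this guarantee survives when the constraint is made farsighted, by applying it to the problem's own cost-to-go. The controller remains affine, but its Riccati recursion is no longer monotone. For fully observed, stabilizable and detectable plants driven by i.i.d. noise with finite fourth moments, we prove that the controller converges exponentially fast to a stabilizing one whenever $4\mu\gamma^2<1$, where $\gamma$ is the optimal full-information $H_\infty$ gain. The limit controller satisfies a tail bound on its cumulative cost at all times simultaneously. The constant $1$ cannot be improved uniformly over plants. For every $\eta>0$ we construct a stable plant, of dimension depending on $\eta$, whose gains stay bounded but follow any prescribed binary pattern as the horizon grows, for a suitable $\mu$ with $4\mu\gamma^2\le 1+\eta$. For an explicit nine-state plant, the gains are exactly a rescaled orbit of the map $z\mapsto1-\kappa z^2$.

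## I. Introduction

Tsiamis, Kalogerias, Chamon, Ribeiro and Pappas [1] made the LQR risk-aware by constraining the one-step predictive variance of the state penalty $x_t'Qx_t$. Their controller is affine and needs only four noise moments. It is obtained from an ordinary Riccati recursion in which $Q$ is replaced by $Q+4\mu QWQ$, where $W$ is the noise covariance. It therefore converges to a stabilizing controller for every multiplier $\mu$. In particular, it avoids the breakdown of Linear Exponential Quadratic Gaussian (LEQG) control [2].

The price is that the constraint looks only one step ahead. Consider a vehicle with position $y_t$ and velocity $v_t$,
$$y_{t+1}=y_t+v_t,\qquad v_{t+1}=v_t+u_t+d_{t+1},$$
with stage cost $y_t^2+u_t^2$ and gusts $d_t$ of variance $\sigma^2$. The next position is known exactly. Hence the predictive variance vanishes under every policy, and the controller stays risk-neutral however violent the gusts are.

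It is observed in [1] that any other quadratic penalty may be placed in the constraint, and that a poor choice can be myopic. One choice accounts for all later consequences of a shock: the cost-to-go of the risk-aware problem itself. We call this choice *self-consistent*, and ask:

*For which $\mu$ does the self-consistent controller still converge to a stabilizing controller as the horizon grows, and what can happen otherwise?*

Our contributions are the following.

**–Closed Form and Tail Bound.** Under finite fourth moments, the self-consistent controller is affine. Its total cost exceeds a computable budget by $s$ with probability at most $1/(1+\mu s)$, for every horizon (Propositions 1 and 2).

**–Convergence Below the $H_\infty$ Limit.** Under the usual LQR assumptions, the gain and the offset converge exponentially fast, and the limit is stabilizing, whenever $4\mu\gamma^2<1$ (Theorem 1). For the vehicle above, this holds when $4\mu\sigma^2<1$. The range contains the whole range below LEQG breakdown, and can be strictly larger.

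**–Sharpness.** Within any factor $1+\eta$ of this limit, there are plants whose recursion diverges. There are also plants whose gains stay bounded but oscillate forever, or follow an arbitrary binary pattern selected by $\mu$ (Theorem 2). Thus the condition is sufficient for every plant, and its constant is the best one valid for all plants.

**–An Exactly Solvable Chaotic Regulator.** For one nine-state plant, increasing $\mu$ drives the gain through the entire bifurcation diagram of the quadratic map (Proposition 3).

***Related Work:*** Predictive variance has been extended to partial observations [3], average costs [4], penalties on a window of past states [5], and ergodic criteria [6]. In these works the function whose variability is measured is fixed in advance. Penalizing the variance of the total cost is a different problem, which goes back to Sain [7]; see [8] for recent work. Iterated mean-variance functionals also appear in actuarial pricing, where they have an exponential continuous-time limit [9].

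The closest work is that of Shida and Ito [10]. They obtain a discounted mean-variance Bellman equation from distributionally robust control and reduce its linear-quadratic case to an algebraic Riccati equation. Their Theorem 9 assumes that a positive semidefinite solution exists. In view of [1] and [10], we claim no novelty for the form of the recursion. Our results concern its long-horizon behavior, without discounting.

The use of contraction metrics for Riccati maps is due to Bougerol [11], and was applied to risk-sensitive filtering by Levy and Zorzi [12]. Those maps preserve the matrix order. Lim [13] used the Thompson metric for equations that mix increasing and decreasing matrix powers with exponents smaller than one in modulus. Our map contains a matrix square. The new step is to measure distances relative to an $H_\infty$ storage function, which turns that square into a nonexpansive term. Nonconvergent Riccati recursions are also known in multi-player games [14].

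***Notation:*** A prime denotes transposition, and $\preceq$ is the semidefinite order. We write $\pm D\preceq Y$ for $-Y\preceq D\preceq Y$. A matrix is *stable* if its spectral radius is below one. The $k$-th iterate of a map $f$ is $f^k$.

## II. Self-Consistent Risk-Constrained LQR Formulation

Consider the fully observed plant
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},$$
with $x_t\in\mathbb R^n$ and deterministic $x_0$. Let $\mathcal F_t$ be the information available at time $t$. A policy is *admissible* if each $u_t$ is $\mathcal F_t$-measurable and square-integrable. We keep the two assumptions of [1].

**Assumption 1 (Noise).** The $w_t$ are i.i.d., $w_{t+1}$ is independent of $\mathcal F_t$, and $\mathbb E\|w_t\|^4<\infty$.

**Assumption 2 (LQR).** We have $Q\succeq0$ and $R\succ0$, the pair $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable.

Write $\bar w=\mathbb Ew$, $\delta=w-\bar w$, $W=\mathbb E\delta\delta'$ and $M_3(V)=\mathbb E\{\delta\,\delta'V\delta\}$. The total cost is
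$$\mathcal C=x_N'Qx_N+\sum_{t=0}^{N-1}\big(x_t'Qx_t+u_t'Ru_t\big).$$
Given polynomials $q_1,\dots,q_N$ of degree at most two, consider the problem
$$\min_u\ \mathbb E\,\mathcal C\quad\text{s.t.}\quad J_R(u)\triangleq\mathbb E\sum_{t=1}^N\operatorname{Var}\big(q_t(x_t)\mid\mathcal F_{t-1}\big)\le\epsilon. \tag{1}$$
The choice in [1] is $q_t(x)=x'Qx$.

Fix a multiplier $\mu>0$. The cost-to-go of the Lagrangian $\mathbb E\,\mathcal C+\mu J_R$ is given by $L_N(x)=x'Qx$ and
$$L_t(x)=\min_u\big\{x'Qx+u'Ru+\mathbb EL_{t+1}(x^+)+\mu\operatorname{Var}q_{t+1}(x^+)\big\}, \tag{2}$$
where $x^+=Ax+Bu+w$. The penalties are **self-consistent** if $q_t=L_t$ for $t=1,\dots,N$.

Since $L_t$ depends only on $q_{t+1},\dots,q_N$, there is at most one self-consistent choice. It depends on $\mu$, so we treat $\mu$, rather than $\epsilon$, as the tuning parameter. Throughout,
$$\theta\triangleq4\mu,\qquad G\triangleq BR^{-1}B'.$$

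## III. Optimal Self-Consistent Controllers

We first compute the controller and its tail bound. We then prove convergence below the $H_\infty$ limit, and finally show that this limit is sharp.

### A. Closed Form and Tail Bound

**Proposition 1 (Self-Consistent Controller).** *Under Assumptions 1 and 2, the self-consistent penalties exist and equal $L_{N-k}=\ell_k+c_k$, where $\ell_k(x)=x'V_kx+2p_k'x$. Starting from $V_0=Q$, $p_0=0$, $c_0=0$, they are computed by*
$$
\begin{aligned}
U_k&=V_k+\theta V_kWV_k,\\
g_k&=(I+\theta V_kW)p_k+2\mu V_kM_3(V_k)+U_k\bar w,\\
K_k&=-(R+B'U_kB)^{-1}B'U_kA,\\
l_k&=-(R+B'U_kB)^{-1}B'g_k,\\
V_{k+1}&=Q+A'U_k(A+BK_k),\\
p_{k+1}&=(A+BK_k)'g_k,\\
c_{k+1}&=c_k+\mathbb E\ell_k(w)+\mu\operatorname{Var}\ell_k(w)-l_k'(R+B'U_kB)l_k .
\end{aligned}\tag{3}
$$
*The policy $u_t^*=K_{N-1-t}x_t+l_{N-1-t}$ solves (1), with $\epsilon=J_R(u^*)$, among all admissible policies.*

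*Proof.* As in [1], for deterministic $y$ we have
$$\operatorname{Var}\ell_k(y+\delta)=4(V_ky+p_k)'W(V_ky+p_k)+4(V_ky+p_k)'M_3(V_k)+\operatorname{Var}(\delta'V_k\delta).$$
Put $y=\xi+\bar w$ with $\xi=Ax+Bu$. If $q_{t+1}=L_{t+1}=\ell_k+c_k$ with $V_k\succeq0$, the expression minimized in (2) is
$$x'Qx+u'Ru+\xi'U_k\xi+2g_k'\xi+\mathbb E\ell_k(w)+\mu\operatorname{Var}\ell_k(w)+c_k .$$
It is strictly convex in $u$. Minimizing gives (3) and $V_{k+1}\succeq0$, which completes the induction.

Along any admissible policy, every term in (2) is a quadratic function of square-integrable variables. Taking expectations and summing gives $\mathbb E\,\mathcal C+\mu J_R\ge L_0(x_0)$, with equality for $u^*$. Hence no policy with $J_R\le J_R(u^*)$ has smaller expected cost. ∎

Self-consistency yields a guarantee on the total cost. We use the Dubins–Savage inequality [15]: if $\Delta_t$ are square-integrable martingale differences with conditional variances $\sigma_t^2=\mathbb E(\Delta_t^2\mid\mathcal F_{t-1})$, then for all $\mu,s>0$,
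$$\mathbb P\Big(\exists\,T\ge1:\ \sum_{t=1}^T(\Delta_t-\mu\sigma_t^2)\ge s\Big)\le\frac1{1+\mu s}. \tag{4}$$

**Proposition 2 (Tail Bound).** *Under the policy of Proposition 1, for every $N$ and every $s>0$,*
$$\mathbb P\big(\mathcal C\ge L_0(x_0)+s\big)\le\frac1{1+\mu s}.$$

*Proof.* Let $\Delta_t=L_t(x_t)-\mathbb E(L_t(x_t)\mid\mathcal F_{t-1})$. It is square-integrable because $x_t$ has four moments. By (2),
$$x_t'Qx_t+u_t'Ru_t+L_{t+1}(x_{t+1})-L_t(x_t)=\Delta_{t+1}-\mu\sigma_{t+1}^2 .$$
Sum over $t<N$ and apply (4). ∎

### B. Convergence and Stability

Let $\mathcal R$ be the ordinary Riccati map,
$$\mathcal R(U)=Q+A'\big(U-UB(R+B'UB)^{-1}B'U\big)A .$$
It preserves the order on positive semidefinite matrices. Recursion (3) reads
$$V_{k+1}=\Phi(V_k),\qquad\Phi(V)\triangleq\mathcal R(V+\theta VWV).$$
The inflation that [1] applies once, to $Q$, is now applied to every iterate. Matrix squaring does not preserve the order, so the classical monotone convergence argument is unavailable.

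To state our condition, consider the deterministic system
$$x_{t+1}=Ax_t+Bu_t+W^{1/2}d_t,\qquad u_t=K^xx_t+K^dd_t .$$
Let $\gamma$ be the infimum of the $H_\infty$ norm from $d$ to $(Q^{1/2}x,R^{1/2}u)$, over all $(K^x,K^d)$ with $A+BK^x$ stable. This is the optimal *full-information* gain. Define
$$\mu^\star\triangleq\frac1{4\gamma^2}\in(0,\infty].$$
The feedforward gain $K^d$ serves only to define $\mu^\star$. The controller (3) never sees the noise in advance.

**Theorem 1 (Convergence and Internal Stability).** *Let Assumptions 1 and 2 hold, and let $0<\mu<\mu^\star$. Then $V_k$, $p_k$, $K_k$, $l_k$ and $c_{k+1}-c_k$ converge exponentially fast to limits $V$, $p$, $K$, $l$ and $\bar c$. Moreover, $V=\Phi(V)\succeq0$, the matrix $A+BK$ is stable, and $\ell(x)=x'Vx+2p'x$ is bounded below.*

The proof uses two lemmas. The first supplies a storage matrix $X$.

**Lemma 1 (Storage Matrix).** *If $\theta\gamma^2<1$, there is $X\succ0$ such that*
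$$Z\triangleq X^{-1}+G-\theta W\succ0,\qquad\Xi\triangleq X-Q-A'Z^{-1}A\succ0. \tag{5}$$

*Proof.* Choose a stabilizing pair $(K^x,K^d)$ whose squared $H_\infty$ norm is below $1/\theta$. The strict bounded real lemma [16] gives $X\succ0$ such that
$$x'Qx+u'Ru+(x^+)'Xx^+-\|d\|^2/\theta<x'Xx$$
for all $(x,d)\ne0$, where $u=K^xx+K^dd$ and $x^+=Ax+Bu+W^{1/2}d$. Minimizing the left side over $u$ preserves the inequality, so
$$x'Qx+(Ax+W^{1/2}d)'(X^{-1}+G)^{-1}(Ax+W^{1/2}d)-\|d\|^2/\theta<x'Xx .$$
Setting $x=0$ shows that $Z\succ0$. The maximum of the left side over $d$ is then attained, and equals $x'(Q+A'Z^{-1}A)x$. This gives $\Xi\succ0$. ∎

The second lemma is the heart of the argument. We measure perturbations of $V$ against
$$Y(V)\triangleq V-VX^{-1}V,$$
which is positive definite when $0\prec V\prec X$.

**Lemma 2 (Contraction Without Monotonicity).** *Let $X$ satisfy (5), and let $0\prec V\prec X$. Put $V^+=\Phi(V)$, let $K$ be the gain associated with $V$ in (3), and set $F=(I+\theta WV)(A+BK)$. Then $V^+\preceq X-\Xi$, and there is a matrix $\Gamma\succeq0$ with the following properties:*

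1. *If $\pm D\preceq Y(V)$, the derivative of $\Phi$ satisfies $\pm\,\mathrm d\Phi_V[D]\preceq\Gamma$.*
2. *$F'Y(V)F\preceq\Gamma$.*
3. *$\Gamma+V^+X^{-1}\Xi X^{-1}V^+\preceq Y(V^+)$.*

*Proof.* Define
$$H=V^{-1}-X^{-1},\qquad\Sigma=V^{-1}+\theta W,\qquad U=V\Sigma V,\qquad S=(U^{-1}+G)^{-1}.$$
Then $0\prec H\preceq\Sigma$, $Y(V)=VHV$ and $V^+=Q+A'SA$. Since $V^{-1}=\Sigma-\theta W$,
$$U^{-1}=(\Sigma-\theta W)\Sigma^{-1}(\Sigma-\theta W)=V^{-1}-\theta W+\theta^2W\Sigma^{-1}W .$$
This gives the key identity
$$\tilde H\triangleq S^{-1}-Z=H+\theta^2W\Sigma^{-1}W. \tag{6}$$
In particular $S\prec Z^{-1}$, so $V^+\preceq X-\Xi$. Set
$$\Gamma=A'S\tilde HSA=A'(S-SZS)A .$$

*Part 1.* Let $E=V^{-1}DV^{-1}$, so that $\pm E\preceq H$. In the direction $D$, both $H$ and $\Sigma$ have derivative $-E$. By (6),
$$\mathrm d\tilde H=-E+\theta^2W\Sigma^{-1}E\Sigma^{-1}W .$$
Bounding the two terms separately and using $H\preceq\Sigma$,
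$$\pm\,\mathrm d\tilde H\preceq H+\theta^2W\Sigma^{-1}H\Sigma^{-1}W\preceq\tilde H .$$
The claim follows from $\mathrm d\Phi_V[D]=-A'S\,(\mathrm d\tilde H)\,SA$.

*Part 2.* We have $VF=U(A+BK)=SA$. Hence $F'Y(V)F=A'SHSA\preceq\Gamma$.

*Part 3.* Fix $x$, and put $y=X^{-1}V^+x$, $a=Ax$, $b=Ay$. Expanding shows that
$$x'Y(V^+)x=(x-y)'V^+(x-y)+y'(X-V^+)y .$$
Now $V^+\succeq A'SA$ and $X-V^+=\Xi+A'(Z^{-1}-S)A$. Therefore
$$x'Y(V^+)x\ \ge\ y'\Xi y+a'Sa-2b'Sa+b'Z^{-1}b\ \ge\ y'\Xi y+a'(S-SZS)a,$$
where the last step minimizes over $b$. This is the claim. ∎

*Proof of Theorem 1.* Take $X$ from Lemma 1.

*Step a) Reduction to an observable pair.* If $Q=0$, all iterates vanish and $A$ is stable by detectability. Otherwise, let $\pi$ be a matrix of full row rank whose kernel is the unobservable subspace of $(A,Q^{1/2})$. Then $\pi A=\hat A\pi$ and $Q=\pi'\hat Q\pi$, with $(\hat A,\hat Q^{1/2})$ observable.

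Run (3) for the data $(\hat A,\pi B,\hat Q,R)$ and the noise $\pi w$. By induction, $V_k=\pi'\hat V_k\pi$ and $p_k=\pi'\hat p_k$. Put $\hat X=(\pi X^{-1}\pi')^{-1}$, so that $\hat Z=\pi Z\pi'\succ0$. Then
$$\xi'\hat X\xi=\min_{\pi x=\xi}x'Xx,\qquad\xi'\hat Z^{-1}\xi=\min_{\pi x=\xi}x'Z^{-1}x .$$
Evaluating $x'\Xi x>0$ at the first minimizer shows that $\hat X$ satisfies (5) for the reduced data.

Steps b)–d) use only (5) and observability, so we carry them out for the reduced plant and drop the hats.

*Step b) An invariant set.* Observability and $R\succ0$ give $\underline V\triangleq\mathcal R^n(0)\succ0$. Also $\mathcal R(\underline V)\succeq\underline V$. Let
$$\mathcal K=\{V:\ \underline V\preceq V\preceq X-\Xi\}.$$
This set is compact and convex. It is invariant under $\Phi$, by Lemma 2 and the inequality $\Phi(V)\succeq\mathcal R(V)$.

By continuity, the bound $\Phi(V)\preceq X-\Xi$ extends to all $0\preceq V\preceq X$. Since $V_0=Q\preceq X-\Xi$, induction gives
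$$\mathcal R^{k+1}(0)\preceq V_k\preceq X-\Xi .$$
Hence $V_k\in\mathcal K$ for $k\ge n$.

*Step c) Convergence of $V_k$.* On $\mathcal K$, the matrix $V^+X^{-1}\Xi X^{-1}V^+$ is positive definite. By compactness and part 3 of Lemma 2, there is $\lambda\in(0,1)$ such that
$$\Gamma\preceq\lambda\,Y(\Phi(V))\qquad\text{for all }V\in\mathcal K. \tag{7}$$
Define $\|D\|_V=\min\{\tau\ge0:\pm D\preceq\tau Y(V)\}$. Part 1 of Lemma 2 and (7) give
$$\|\mathrm d\Phi_V[D]\|_{\Phi(V)}\le\lambda\|D\|_V .$$
These norms are uniformly equivalent to the spectral norm on $\mathcal K$. By the chain rule and convexity of $\mathcal K$, the map $\Phi^k$ has Lipschitz constant $O(\lambda^k)$ on $\mathcal K$. Thus $\|V_{k+1}-V_k\|=O(\lambda^k)$, and $V_k$ converges exponentially fast to a fixed point $V\in\mathcal K$.

*Step d) Convergence of $p_k$.* By (3), $p_{k+1}=F_k'p_k+f_k$, where
$$F_k=(I+\theta WV_k)(A+BK_k)$$
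and $f_k$ are smooth functions of $V_k$. They converge at rate $O(\lambda^k)$ to limits $F$ and $f$.

At the fixed point, part 2 of Lemma 2 and (7) give $F'Y(V)F\preceq\lambda Y(V)$, so $F$ is stable. With $p=(I-F')^{-1}f$,
$$p_{k+1}-p=F_k'(p_k-p)+O(\lambda^k).$$
In a suitable norm, the $F_k'$ are uniform strict contractions for large $k$. Hence $p_k\to p$ exponentially fast.

The quantities $K_k$, $l_k$ and $c_{k+1}-c_k$ are smooth functions of $(V_k,p_k)$, so they converge exponentially fast too. Since $V\succ0$ for the reduced plant, $\ell$ is bounded below.

*Step e) Stability.* Return to the original plant. The fixed-point equation can be written as
$$V=Q+K'RK+(A+BK)'U(A+BK),\qquad U\succeq V\succeq0 .$$
Suppose $(A+BK)v=\zeta v$ with $v\neq0$ and $|\zeta|\ge1$. Evaluating the equation at $v$ gives $Qv=0$ and $Kv=0$. Then $Av=\zeta v$, which contradicts detectability. ∎

**Corollary 1 (Time-Uniform Tail Bound).** *Under the hypotheses of Theorem 1, the stationary policy $u_t=Kx_t+l$ satisfies, for every $s>0$,*
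$$\mathbb P\Big(\exists\,T\ge1:\ \sum_{t<T}(x_t'Qx_t+u_t'Ru_t)\ge\bar c\,T+\ell(x_0)-\min\ell+s\Big)\le\frac1{1+\mu s}.$$

*Proof.* Passing to the limit in (2) gives, for $u=Kx+l$,
$$\ell(x)+\bar c=x'Qx+u'Ru+\mathbb E\ell(x^+)+\mu\operatorname{Var}\ell(x^+).$$
Telescope as in Proposition 2, use $\ell(x_T)\ge\min\ell$, and apply (4). ∎

**Remark 1 (Comparison with LEQG).** The LEQG criterion $(2\mu)^{-1}\log\mathbb Ee^{2\mu\mathcal C}$ agrees with $\mathbb E\,\mathcal C+\mu\operatorname{Var}\mathcal C$ to first order in $\mu$. For Gaussian noise and infinite horizon, it breaks down at $4\mu\gamma_{\rm sf}^2=1$, where $\gamma_{\rm sf}\ge\gamma$ is the optimal gain with $K^d=0$ [2], [17].

The two limits can differ. For the scalar plant $A=B=Q=R=W=1$, we have $\gamma_{\rm sf}^2=2$ and $\gamma^2=1$, so Theorem 1 covers twice the LEQG range. More generally, if the noise enters through the input channel with covariance $W_u$, cancelling it by feedforward shows that $\gamma^2\le\lambda_{\max}(RW_u)$. This gives the condition quoted for the vehicle in Section I.

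### C. Sharpness of the Limit

An individual plant may behave well beyond $\mu^\star$. However, no larger multiple of $\mu^\star$ works for all plants, even if the iterates are known to be bounded.

**Theorem 2 (Divergence and Chaos Just Above the Limit).** *Fix $\eta\in(0,1]$. There are plants satisfying Assumptions 1 and 2, with $A$ stable and $\mu^\star<\infty$, that behave as follows.*

1. *For a scalar plant, $V_k\to\infty$ at some $\mu\le(1+\eta)\mu^\star$. At another such $\mu$, $V_k$ converges but $p_k\to\infty$.*

2. *For a second plant, of dimension depending on $\eta$, the sequences $V_k$ and $K_k$ are bounded for every $\mu>0$. There is an integer $T$ such that a fixed affine function $z_j(\mu)$ of the ratio of two fixed entries of $K_{jT}$ has the following properties:*

   *a) For every $\mu$ in a nonempty open subinterval of $(0,(1+\eta)\mu^\star)$, we have $z_j\ge0.95$ for even $j$ and $|z_j|\le0.15$ for odd $j$, and $K_k$ does not converge.*

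   *b) For every sequence $\varsigma_0,\varsigma_1,\ldots\in\{-1,1\}$, there is $\mu\le(1+\eta)\mu^\star$ such that $\varsigma_i\,z_{4+2i}(\mu)\ge1/8$ for all $i\ge0$.*

The proof is in the Appendix. Property 2b) is what we mean by chaos in this theorem. The gains depend on the noise only through $W$, so part 2 occurs even for Gaussian noise.

## IV. An Exact Example and Discussion

The second plant of Theorem 2 is large, and its oscillations have small amplitude. If we do not insist on staying close to $\mu^\star$, a small plant suffices and the recursion can be solved exactly.

Take the state $x=(a_0,a_1,a_2,b_0,b_1,b_2,b_3,e,o)\in\mathbb R^9$ and a scalar input. At each step, the coordinates $a_0,b_0,e$ are replaced by fresh independent standard Gaussian variables. The other coordinates form two delay lines and an input register:
$$a_{i+1}^+=a_i\ \ (i=0,1),\qquad b_{i+1}^+=b_i\ \ (i=0,1,2),\qquad o^+=u .$$
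Let $R=1$ and
$$x'Qx=4\|x\|^2+2\big[-a_0b_1+a_0(a_2+b_3)+e(a_2-b_3)+b_0o\big].$$
The matrix $A$ is nilpotent, and $Q\succ0$ by diagonal dominance.

**Proposition 3 (Quadratic-Map Gains).** *For this plant and every $\mu>0$, we have $l_k=0$ and*
$$K_kx=\frac{\theta^2}{5+\theta}\,f_\kappa^{\lceil k/2\rceil}(0)\,(a_0+b_1),\qquad f_\kappa(z)=1-\kappa z^2,\qquad\kappa=\frac{5\theta^3}{5+\theta}.$$

*Proof.* The noise is symmetric, so $p_k=0$ and $l_k=0$. We show by induction that
$$x'V_kx=x'Qx+x'D_kx+2(1-z_k)a_0b_1+2y_kb_0(a_1+b_2),$$
where $D_k$ is diagonal with zero $o$-entry. This holds at $k=0$ with $D_0=0$, $z_0=1$ and $y_0=0$.

The vector $\xi=Ax+Bu$ vanishes in the coordinates $a_0,b_0,e$, and every cross term of $V_k$ involves one of them. The term $\theta\,\xi'V_kWV_k\xi$ is $\theta$ times the sum of squares of those three coordinates of $V_k\xi$. Thus, up to a diagonal form in $a_0,a_1,b_0,b_1,b_2$, the quantity $u^2+\xi'U_k\xi$ equals
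$$5u^2+\theta\big[(a_1+b_2-z_kb_0)^2+(y_k(a_0+b_1)+u)^2+(a_1-b_2)^2\big].$$
The products $a_1b_2$ cancel. The minimizer is $u=-\theta y_k(a_0+b_1)/(5+\theta)$. Substituting it gives the claimed form for $V_{k+1}$, with
$$y_{k+1}=-\theta z_k,\qquad z_{k+1}=1-\frac{5\theta}{5+\theta}\,y_k^2 .$$
Hence $z_0=z_1=1=f_\kappa(0)$ and $z_{k+2}=f_\kappa(z_k)$, which gives the formula for $K_k$. ∎

As $\mu$ increases, $\kappa$ increases from $0$ to $\infty$, so the classical theory of the quadratic family [18] describes the gain. It converges for $\kappa<3/4$ and alternates between two values at $\kappa=1$. It then passes through the period-doubling cascade into chaos, and diverges for $\kappa>2$.

For example, at $\kappa=1$ the first input is identically zero when $N\equiv0,1\pmod4$, and is a fixed nonzero feedback otherwise. However long the horizon is, its residue modulo four decides whether the controller acts.

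## V. Conclusion and Future Work

Applying predictive variance to the cost-to-go keeps the affine form and the fourth-moment assumption of [1], and adds a tail bound on the total cost. Convergence for every tuning is lost. It is replaced by convergence below the full-information $H_\infty$ limit, with a constant that cannot be improved uniformly over plants.

Our near-threshold oscillations use a dimension that grows as $\eta\to0$, and we do not know whether this is necessary. We have also not treated partial observations, or characterized the exact set of convergent multipliers for a given plant.

## Appendix: Proof of Theorem 2

**Part 1.** Take $A=a\in(0,1)$, $B=0$ and $Q=R=W=1$, with zero-mean noise satisfying $\mathbb E\delta^3>0$. Then $\gamma=1/(1-a)$ and
$$V_{k+1}-V_k=a^2\theta V_k^2-(1-a^2)V_k+1 .$$
Put $\theta_0=(1-a^2)^2/(4a^2)$. For $\theta>\theta_0$, the right side has a positive minimum, so $V_k\to\infty$.

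At $\theta=\theta_0$, the sequence $V_k$ increases to $2/(1-a^2)$, and
$$p_{k+1}=a(1+\theta V_k)p_k+2\mu aV_k^2\,\mathbb E\delta^3 .$$
The forcing is positive, and the coefficient of $p_k$ tends to $(1+a^2)/(2a)>1$. Hence $p_k\to\infty$.

Finally, $\theta_0\gamma^2=(1+a)^2/(4a^2)$, which is below $1+\eta$ when $a$ is close to one.

**Part 2.** The idea is to chain many actuated stages. Each is only slightly nonlinear, but their composition approximates the quadratic map.

*Step a) The plant.* Let $\Lambda=2(1+\eta)/\eta\ge4$. We will choose $h\in(0,1/\Lambda)$ small, and then an integer $m\geq1$ large. The state consists of $T=m+1$ blocks $x^0,\dots,x^m\in\mathbb R^2$. With $e_1=(1,0)'$, the dynamics are
$$x^i_{t+1}=x^{i+1}_t+e_1(u^i_t+d^i_{t+1})\quad(0\le i<m),\qquad x^m_{t+1}=Cx^0_t,$$
where the $d^i_t$ are independent standard Gaussian variables and
$$C=h\,b\,e_1',\qquad b=\sqrt{\Lambda/h}\;(1-h,\ 1)'.$$
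Take $R=I$ and $x'Qx=(x^0)'Q^0x^0=h^2(x^0_1-x^0_2)^2$.

We have $A^{m+1}=\operatorname{diag}(C,\dots,C)$, and $C$ has spectral radius $\sqrt{\Lambda h}\,(1-h)<1$. So $A$ is stable and Assumption 2 holds.

The columns of $B$ are orthonormal and $W^{1/2}=BB'$. The feedforward $u=-B'd$ therefore cancels the disturbance, giving $\gamma\le1$ and $\mu^\star\ge1/4$. It suffices to exhibit a) and b) with $\theta\le1+\eta$. Finiteness of $\mu^\star$ then follows from a) and Theorem 1.

*Step b) Reduction to a scalar map.* The iterates are block diagonal, $V_k=\operatorname{diag}(V_k^0,\dots,V_k^m)$, with
$$V_{k+1}^{i+1}=\mathcal A(V_k^i)\quad(0\le i<m),\qquad V_{k+1}^0=Q^0+C'V_k^mC .$$
Here $\mathcal A$ is the map $\Phi$ for the two-dimensional data $A=I$, $B=e_1$, $Q=0$, $R=1$, $W=e_1e_1'$. A direct minimization shows that $\mathcal A$ acts on quadratic forms by
$$v(\xi_1-y\xi_2)^2+\beta\xi_2^2\ \longmapsto\ \varphi_\theta(v)(\xi_1-y\xi_2)^2+\beta\xi_2^2,\qquad\varphi_\theta(v)=\frac{v+\theta v^2}{1+v+\theta v^2}. \tag{8}$$
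The minimizing input is $-\varphi_\theta(v)(\xi_1-y\xi_2)$.

Since $\mathcal A(0)=0$, we obtain $V_k^0=P_{\lfloor k/T\rfloor}$, where
$$P_0=Q^0,\qquad P_{j+1}=Q^0+C'\mathcal A^m(P_j)C .$$
Every other block is either zero or of the form $\mathcal A^i(P_j)$. By the form of $C$,
$$\xi'P_j\xi=h^2\big[(\xi_1-\xi_2)^2+s_j\xi_1^2\big],\qquad s_0=0,\qquad s_{j+1}=b'\mathcal A^m(P_j)b .$$
Put $r_j=s_j/(1+s_j)\in[0,1)$. Completing the square,
$$\xi'P_j\xi=\frac{h^2}{1-r_j}\big(\xi_1-(1-r_j)\xi_2\big)^2+h^2r_j\xi_2^2 .$$
By (8),
$$s_{j+1}=\frac\Lambda h\,\varphi_\theta^m\Big(\frac{h^2}{1-r_j}\Big)(r_j-h)^2+\Lambda h\,r_j .$$
Since $\varphi_\theta<1$, we have $s_j\le\Lambda/h+\Lambda h$. Thus $V_k$ and $K_k$ are bounded for every $\mu$.

Define $z_j=1-r_j/h\le1$. In $K_{jT}$, the ratio of the coefficients of $x^1_2$ and $x^1_1$ in the input $u^0$ is $-(1-h+hz_j)$. So $z_j$ is a fixed affine function of this ratio. The coefficient of $x^1_1$ has modulus at least $\varphi_\theta(h^2)>0$, so convergence of $K_k$ would force convergence of $z_j$.

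Each $z_j$ is continuous in $\theta$. Moreover $z_0=1$ and $z_{j+1}=\Psi_\theta(z_j)$, where
$$\Psi_\theta(z)=1-\frac{\psi}{1+h\psi},\qquad\psi=\Lambda\Big[\varphi_\theta^m\Big(\frac{h^2}{1-h+hz}\Big)z^2+h(1-z)\Big]. \tag{9}$$

*Step c) Approximation by the quadratic family.* Let $\kappa(\theta)=\Lambda(1-1/\theta)$. It increases from $0$ to $2$ as $\theta$ runs from $1$ to $1+\eta$. Let
$$\Theta=\{\theta:0.99\le\kappa(\theta)\le2\},$$
a compact subinterval of $(1,1+\eta]$. The map $\varphi_\theta$ is increasing on $v>0$, and
$$\frac1{\varphi_\theta(v)}-\frac1v=1-\frac\theta{1+\theta v}.$$
So for $\theta>1$ and $v>0$, the iterates $\varphi_\theta^m(v)$ converge monotonically to $1-1/\theta$. By Dini's theorem, the convergence is uniform on compact sets of such pairs $(\theta,v)$.

Given $\nu>0$, we can therefore choose first $h$ and then $m$ in (9) so that
$$|\Psi_\theta(z)-f_{\kappa(\theta)}(z)|\le\nu\qquad\text{for all }\theta\in\Theta,\ z\in[-2,1], \tag{10}$$
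where $f_\kappa(z)=1-\kappa z^2$. We take $\nu\le0.01$, and small enough for Step e).

*Step d) Persistent oscillation.* Let $\kappa\in(0.99,1.01)$. Then $f_\kappa$ maps $[0.95,1]$ into $[-0.01,0.11]$, and maps $[-0.15,0.15]$ into $[0.97,1]$. By (10) and $\Psi_\theta\le1$, the map $\Psi_\theta$ sends each of the intervals $[0.95,1]$ and $[-0.15,0.15]$ into the other. Since $z_0=1$, property a) follows.

*Step e) Arbitrary patterns.* Let $\Theta_0=\{\theta:1.94\le\kappa(\theta)\le2\}$. For $\kappa\in[1.94,2]$,
$$f_\kappa^2(\pm\tfrac34)\ge\tfrac{31}{32},\qquad f_\kappa^2(\pm\tfrac18)\le1-1.94\,(\tfrac{31}{32})^2<-0.82 .$$
Also $f_{1.94}^4(1)>0.99$ and $f_2^4(1)=-1$. All these finite orbits lie in $[-1,1]$. Hence, for small $\nu$, (10) gives
$$\Psi_\theta^2(\pm\tfrac34)>\tfrac34,\qquad\Psi_\theta^2(\pm\tfrac18)<-\tfrac34\qquad(\theta\in\Theta_0), \tag{11}$$
and the range of $z_4$ over $\Theta_0$ contains $[-\frac34,\frac34]$.

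Suppose the range of $z_{4+2i}$ over a closed interval $\Theta_i\subseteq\Theta_0$ contains $[-\frac34,\frac34]$. By continuity, there is a closed subinterval $\Theta_{i+1}$ over which the range of $z_{4+2i}$ is exactly $\varsigma_i\cdot[\frac18,\frac34]$. By (11), $z_{4+2(i+1)}$ takes a value above $\frac34$ and a value below $-\frac34$ on $\Theta_{i+1}$, so the construction continues.

The nested compact intervals $\Theta_i$ have a common point $\theta$, and $\mu=\theta/4$ has property b). ∎

## References

[1] A. Tsiamis, D. S. Kalogerias, L. F. O. Chamon, A. Ribeiro and G. J. Pappas, "Risk-constrained linear-quadratic regulators," arXiv:2004.04685, 2020.

[2] P. Whittle, "Risk-sensitive linear/quadratic/Gaussian control," *Adv. Appl. Probab.*, vol. 13, 1981.

[3] A. Tsiamis, D. S. Kalogerias, A. Ribeiro and G. J. Pappas, "Linear quadratic control with risk constraints," arXiv:2112.07564, 2021.

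[4] F. Zhao, K. You and T. Başar, "Infinite-horizon risk-constrained linear quadratic regulator with average cost," *IEEE Conf. Decision and Control*, 2021.

[5] C. Wei, K. F. Li, D. Kalogerias and M. P. Chapman, "Risk-aware LQR with temporally coupled states," arXiv:2603.23737, 2026.

[6] S. Talebi and N. Li, "Ergodic-risk criterion for stochastically stabilizing policy optimization," preprint, 2024.

[7] M. K. Sain, "Control of linear systems according to the minimal variance criterion: A new approach to the disturbance problem," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[8] R. Teng, Z. Wang and Y. Gao, "Exact variance of random return in distributional LQR and its application to mean-variance optimal control," arXiv:2609.39981, 2026.

[9] A. Pelsser and A. Salahnejhad Ghalehjooghi, "Time-consistent actuarial valuations," *Insurance Math. Econom.*, vol. 66, 2016.

[10] Y. Shida and Y. Ito, "Avoiding semi-infinite programming in distributionally robust control based on mean-variance metrics," arXiv:2603.10280, 2026.

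[11] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

[12] B. C. Levy and M. Zorzi, "A contraction analysis of the convergence of risk-sensitive filters," *SIAM J. Control Optim.*, vol. 54, 2016.

[13] Y. Lim, "Solving the nonlinear matrix equation $X=Q+\sum_{i=1}^m M_iX^{\delta_i}M_i^*$ via a contraction principle," *Linear Algebra Appl.*, vol. 430, 2009.

[14] G. Salizzoni, S. Hall, B. Nortmann and M. Kamgarpour, "Stability and equilibrium selection in receding horizon linear-quadratic games," arXiv:2612.03437, 2026.

[15] L. E. Dubins and L. J. Savage, "A Tchebycheff-like inequality for stochastic processes," *Proc. Natl. Acad. Sci. USA*, vol. 53, 1965.

[16] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, vol. 4, 1994.

[17] K. Glover and J. C. Doyle, "State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity," *Systems Control Lett.*, vol. 11, 1988.

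[18] P. Collet and J.-P. Eckmann, *Iterated Maps on the Interval as Dynamical Systems*, Birkhäuser, 1980.
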